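\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.8in]{geometry}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}{{\sc Lemma}}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{{\sc Definition}}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bG}{\beta_{\rm G}}
\newcommand{\bD}{\beta_{\rm D}}

\title{\textbf{The exact penalty threshold for multicomposite optimization in RNN training}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1$-penalty reformulation of RNN (Recurrent Neural Network) training is known to be exact once the penalty parameter exceeds a bound exponential in the sequence length $T$. We ask how large the parameter really has to be on ordinary data. Let the labels come from any ReLU teacher network with independent noise of variance $\sigma^2$, and let $\lambda$ be the weight decay. If $\lambda$ is small, the trained network has a constant number of neurons more than the teacher, and there are enough sequences per parameter, then almost surely, for large $T$, the least globally exact parameter is
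\[
\left(\frac{(1\pm\epsilon)\,\sigma^2}{\e\,\lambda\ln(1/\lambda)}\right)^{T/2}.
\]
Below this value it pays to store the label noise in exponentially small constraint violations. For very wide networks the threshold collapses to a constant times $\sqrt{\lambda}$ times a separation modulus of the inputs, although infeasible d-stationary points persist up to exponential parameters. The collapse yields a feasible variant of the algorithm SRPA of Jin, Wang and Chen, whose iteration bound is polynomial in the problem size and this modulus, and does not depend on the penalty parameter.
\end{abstract}

\section{Introduction}

Consider the penalized training problem of a ReLU Elman network with $m$ hidden neurons,
\begin{equation}\label{P}\tag{P$_\beta$}
\min_z\ \Theta_\beta(z):=F(z)+\beta P(z),\qquad
F(z):=\frac{\|v-y\|^2}{NT}+\lambda\|\theta\|^2,\qquad
P(z):=\|\bar c(z)\|_1+\|\hat c(z)\|_1+\|\tilde c(z)\|_1 .
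\end{equation}
The data are $(x_t^i,y_t^i)\in\R^{N_x}\times\R^{N_y}$ for $i\in[N]$, $t\in[T]$, and $\lambda,\beta>0$. The variable $z=(\theta,u,h,v)$ consists of the network $\theta=(A,W,V,b,c)\in\R^n$, $n=m(m+N_x+N_y+1)+N_y$, and of auxiliary vectors $u_t^i,h_t^i\in\R^m$, $v_t^i\in\R^{N_y}$. With $h_0^i:=\mathbf 0$, the residuals are
\begin{equation}\label{eq:res}
\bar c_t^i:=u_t^i-Wh_{t-1}^i-Vx_t^i-b,\qquad
\hat c_t^i:=h_t^i-[u_t^i]_+,\qquad
\tilde c_t^i:=v_t^i-Ah_t^i-c .
\end{equation}
A point is \emph{feasible} if $P(z)=0$. Each $\theta$ extends to a unique feasible point $z(\theta)$, with outputs $v(\theta)$, and the training problem itself is to minimize $f(\theta):=F(z(\theta))$.

Exact $\ell_1$-penalties for deep networks were studied by Cui, He and Pang \cite{CHP}. Jin, Wang and Chen \cite{JWC25} extended the theory to shared weights and RNNs. They show that the d-stationary points of \eqref{P} with value at most $\gamma:=f(\mathbf 0)$ are feasible when $\beta$ exceeds a product of layerwise Lipschitz moduli. On that level set $\|W\|\le\sqrt{\gamma/\lambda}$, so this argument asks for $\beta$ of order $(\gamma/\lambda)^{T/2}$; see \eqref{eq:old}. In \cite{JWC26} the same authors propose the algorithm SRPA and prove an $\mathcal O(\epsilon^{-2})$ iteration bound whose constant grows with $\beta$. Their feasibility and second-order guarantees again require a product bound. Their experiments, however, use $\beta\le1$ with $T$ up to $393$ and end at nearly feasible points. This raises a question: on ordinary data, how large is the least parameter for which \eqref{P} has the same solutions as the training problem?

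Exponential sensitivity of recurrent models is well documented. Ribeiro et al.\ \cite{RTUSA} give Lipschitz bounds for the loss that are exponential in $T$ for noncontractive models, and Mikhaeil, Monfared and Durstewitz \cite{MMD} prove that gradients explode along chaotic orbits. Such results concern given parameters. Exactness depends on the parameters that the penalized problem selects, and one might expect a stable teacher and weight decay to keep these stable. We know of no earlier result that determines the threshold on random data or shows its dependence on the width.

Several ingredients below are borrowed. Storing a symbol sequence in one real number by a Cantor-set code is due to Siegelmann and Sontag \cite{SS}; related memorization constructions appear in \cite{KS,Pia}. That weight decay on a ReLU neuron acts as an $\ell_1$ cost is observed in \cite{NTS}, and the use of zero neurons at a local minimizer goes back at least to \cite{HV}. Our width reduction adapts a Carath\'eodory argument of Jacot et al.\ \cite{JGHG} to recurrent networks.

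\subsection{Contribution}

First, we determine the threshold for noisy teacher data, the model behind the synthetic experiments in \cite{JWC26}. Theorem \ref{th:value} gives two-sided estimates of the optimal value of \eqref{P} for every $\beta\ge1$, and Theorem \ref{th:sharp} derives the formula in the abstract. It improves on the product bound in two ways.
\begin{itemize}
\item Necessity. An exponential parameter is needed almost surely, for every teacher, and already for global minimizers. Eight neurons more than the teacher suffice for this.
\item Sufficiency. The product bound is too large for global exactness by a factor of at least $((1-\epsilon)\,\e\ln(1/\lambda))^{T/2}$. The true base depends only on $\lambda$ and the noise level.
\end{itemize}

Second, we show that width removes the exponential. If $m\ge NT(NT+1)/2$, then $\beta=2\chi\max\{\lambda,\sqrt{\lambda\gamma}\}$ closes the gap between the two problems for all labels, where $\chi$ measures the separation of the inputs (Theorem \ref{th:wide}). For well separated unit inputs, $\chi=\sqrt5$. No argument that establishes the feasibility of all d-stationary points can give this, because their threshold stays exponential (Corollary \ref{cor:sep}).

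Finally, for such widths we add a restoration step to SRPA. All iterates are then feasible, and after polynomially many iterations one of them is approximately d-stationary for all large $\beta$ at once (Theorem \ref{th:alg}).

\subsection{Organization}

Subsection \ref{sec:pre} defines the two thresholds. Section \ref{sec:noisy} treats a fixed width on noisy data. Section \ref{sec:wide} treats wide networks, with exactness in Subsection \ref{sec:exact} and the algorithm in Subsection \ref{sec:alg}.

\subsection{Notation and preliminaries}\label{sec:pre}

We write $[k]:=\{1,\dots,k\}$ and $M:=NT$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices; $\theta$ is regarded as a vector. We denote closed balls by $\mathbb B(z;r)$ and the distance to a set by $\mathbf d(\cdot,Q)$. For $0\le k\le T$, let $\|v\|_{[k]}^2:=\sum_{i\in[N]}\sum_{t\le k}\|v_t^i\|^2$. A \emph{sample} is a pair $s=(i,t)$. We write $x_s,h_s,\dots$ for the corresponding blocks and $P_s(z):=\|\bar c_s\|_1+\|\hat c_s\|_1+\|\tilde c_s\|_1$.

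A neuron is \emph{idle} if its bias, its incoming and outgoing weights and its components of $u$ and $h$ all vanish. Adding idle neurons changes neither $F$ nor $P$, so narrower networks are viewed as networks of width $m$. Both $f$ and $\Theta_\beta$ attain their minima \cite[Lemmas 2.1 and 2.2]{JWC25}, denoted by $f^*$ and $\Theta_\beta^*$. We write $\Theta_\beta'(z;d)$ for the directional derivative.

\begin{definition}[d-stationarity \cite{JWC26}]
A point $z$ is d-stationary for \eqref{P} if $\Theta_\beta'(z;d)\ge0$ for all $d$. It is $\epsilon$-approximate d-stationary if some $z'\in\mathbb B(z;\epsilon)$ satisfies $\Theta_\beta'(z';d)\ge-\epsilon$ for all unit vectors $d$.
\end{definition}

\begin{definition}[thresholds]
With $\sup\emptyset:=0$, let
\begin{align*}
\bG&:=\inf\{\beta>0\mid \Theta_\beta^*=f^*\},\\
\bD&:=\sup\{\beta>0\mid \text{\eqref{P} has an infeasible d-stationary point $z$ with }\Theta_\beta(z)\le\gamma\}.
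\end{align*}
\end{definition}

The value $\Theta^*_\beta$ is nondecreasing in $\beta$ and at most $f^*\le\gamma$. For $\beta<\bG$ every global minimizer of \eqref{P} is infeasible, and hence $\bG\le\bD$. For $\beta>\beta'>\bG$ we have $\Theta_\beta\ge f^*+(\beta-\beta')P$, so every global minimizer is feasible.

\section{The threshold on noisy data}\label{sec:noisy}

We begin with a deterministic estimate. Part (b) is the argument of \cite{CHP,JWC25}, except that we retain the norm of the actual matrix $W$.

\begin{lemma}\label{lem:stab}
Let $z$ satisfy $F(z)\le\lambda R^2$ for some $R\ge0$, and let $w\ge\max\{1,\|W\|\}$.
\begin{itemize}
\item[(a)] If $z'$ has the same $\theta$ as $z$ and their residual vectors are at $\ell_1$-distance $E$, then $\|v-v'\|_{[k]}\le(1+R)\,Tw^kE$ for $0\le k\le T$.
\item[(b)] If $z$ is infeasible and d-stationary for \eqref{P}, then $\beta\le2\sqrt\lambda\,R(1+R)\,Tw^T$.
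\end{itemize}
\end{lemma}
\begin{proof}
(a). Let $\Delta$ denote differences between $z$ and $z'$, and let $E_i$ be the part of $E$ due to sequence $i$. By \eqref{eq:res}, $\|\Delta h_t^i\|\le w\|\Delta h_{t-1}^i\|+\|\Delta\bar c_t^i\|+\|\Delta\hat c_t^i\|$. Thus $\|\Delta h_t^i\|\le w^{t-1}E_i$. Since $\|A\|\le R$, we get $\|\Delta v_t^i\|\le(Rw^{t-1}+1)E_i$. Now sum over $i$ and $t\le k$.

(b). Let $z_\tau$ have the same $\theta$ as $z$ and residuals multiplied by $1-\tau$. Solving \eqref{eq:res} forward shows that $z_\tau$ is continuous and piecewise affine in $\tau$, so $z_\tau=z+\tau d$ for some $d$ and all small $\tau\ge0$. By (a), $\|d_v\|\le(1+R)Tw^TP(z)$. Since $\|v-y\|/M\le\sqrt\lambda R$,
\[
0\le\Theta_\beta'(z;d)=\tfrac2M(v-y)^\top d_v-\beta P(z)\le\big(2\sqrt\lambda R(1+R)Tw^T-\beta\big)P(z).\qedhere
\]
\end{proof}

Taking $R=\sqrt{\gamma/\lambda}$ recovers the product bound in the form
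\begin{equation}\label{eq:old}
\bG\le\bD\le2\sqrt\gamma\,\big(1+\sqrt{\gamma/\lambda}\big)\,T\max\{1,\gamma/\lambda\}^{T/2}.
\end{equation}
The rest of this section uses the following model. The teacher need not be stable.

\begin{assumption}\label{as}
The inputs $x_t^i$, $i\in[N]$, $t\ge1$, are deterministic with $\|x_t^i\|\le X$. The labels are $y_t^i=v_t^i(\theta^\circ)+\eta_t^i$, where $\theta^\circ$ is a network of width $m_0\le m$. The $\eta_t^i$ are independent copies of a random vector $\eta$ with $\sigma^2:=\E\|\eta\|^2>0$ and $\E\exp(a^\top\eta)\le\exp(\nu^2\|a\|^2/2)$ for all $a$.
\end{assumption}

We fix $N,m,\lambda$ and let $T\to\infty$. The symbol $o(1)$ denotes a quantity that tends to zero almost surely, uniformly in any $\beta,z,w,k$ that appear. Put
\begin{equation}\label{eq:R}
R:=\big(\sigma^2/\lambda+\|\theta^\circ\|^2+9\big)^{1/2},\qquad \xi:=\frac{5\nu^2n\ln R}{N}.
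\end{equation}
By the strong law of large numbers, almost surely for large $T$,
\begin{equation}\label{eq:teacher}
\Theta^*_\beta\le f^*\le f(\theta^\circ)=\sigma^2+\lambda\|\theta^\circ\|^2+o(1)\le\lambda R^2 .
\end{equation}

\subsection{Optimal value of the penalized problem}

We first show that feasible points cannot fit the noise on any initial segment.

\begin{lemma}\label{lem:noise}
Almost surely, for all large $T$, the following holds. If $\|\theta\|\le R$, $0\le k\le T$ and $\|v-v(\theta)\|_{[k]}\le1$, then $\|v-y\|_{[k]}^2/M\ge\sigma^2k/T-\xi$.
\end{lemma}
\begin{proof}
Let $\|\theta\|,\|\theta'\|\le R$ and recall that $R\ge3$. The forward pass satisfies $\|h_t\|\le R\|h_{t-1}\|+R(X+1)$, so $\|h_t\|\le2(X+1)R^t$. The differences between the two forward passes then satisfy
\[
\|\Delta h_t\|\le R\|\Delta h_{t-1}\|+3(X+1)R^{t-1}\|\theta-\theta'\| .
\]
Hence $\|\Delta h_t\|\le3(X+1)tR^{t-1}\|\theta-\theta'\|$ and $\|\Delta v_t\|\le6(X+1)tR^t\|\theta-\theta'\|$. So $v(\cdot)$ is Lipschitz on $\mathbb B(\mathbf 0;R)$ with modulus $K_T:=6(X+1)\sqrt M\,TR^T$. By the usual volume bound, this ball has a $K_T^{-1}$-net $\mathcal N$ with $|\mathcal N|\le(1+2RK_T)^n$, which is at most $R^{nT}$ times a polynomial in $T$.

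Fix $\theta'\in\mathcal N$ and $k$. The vector $g:=v(\theta')-v(\theta^\circ)$ is deterministic, and
\[
Z:=\|\eta\|_{[k]}^2-\|v(\theta')-y\|_{[k]}^2=2\sum_{i}\sum_{t\le k}(g_t^i)^\top\eta_t^i-\|g\|_{[k]}^2
\]
satisfies $\E\exp(Z/(2\nu^2))\le1$. By Markov's inequality, $Z>4\nu^2nT\ln R=\frac45M\xi$ has probability at most $R^{-2nT}$. Summed over $\mathcal N$ and $k$, these probabilities are summable in $T$. By the Borel--Cantelli lemma, almost surely for large $T$,
\[
\|v(\theta')-y\|_{[k]}\ge a_k:=\big[\|\eta\|_{[k]}^2-\tfrac45M\xi\big]_+^{1/2}\quad\text{for all }\theta'\in\mathcal N,\ 0\le k\le T .
\]
For $v$ as in the statement, some $\theta'\in\mathcal N$ has $\|v-v(\theta')\|_{[k]}\le2$. Therefore $\|v-y\|_{[k]}^2\ge[a_k-2]_+^2\ge a_k^2-4a_k$. The strong law gives $\|\eta\|^2_{[k]}/M=\sigma^2k/T+o(1)$ and $a_k/M=o(1)$, and the claim follows.
\end{proof}

Infeasible points behave differently. The next network amplifies one tiny violation for $K$ steps and then decodes it into a prescribed sequence. It has only one large weight, which is what makes the final constant sharp.

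\begin{lemma}\label{lem:code}
Let $Q=\{\kappa_1,\dots,\kappa_q\}\subseteq\R^{N_y}$. There is a constant $C_Q$ such that for every $w\ge3$ some network $\theta_w$ of width $2q+4$, with $V=0$, $c=\mathbf 0$ and $\|\theta_w\|^2=w^2+C_Q$, has the following property. For any integer $2\le K<T$ and any $v$ with $v_t^i=\mathbf 0$ for $t\le K$ and $v_t^i\in Q$ for $t>K$, there exist $u,h$ with
\[
P(\theta_w,u,h,v)\le2Nw^{2-K},
\]
and only the residuals $\hat c_1^i$ are nonzero.
\end{lemma}
\begin{proof}
Let $I_j:=[\frac{2j-1}{2q},\frac{2j}{2q}]$ for $j\in[q]$. Define $G:[0,1]\to[0,1]$ and $O:[0,1]\to\R^{N_y}$ by $G(0)=0$, $O(0)=\mathbf 0$,
\[
G(\phi)=2q\phi-(2j-1),\qquad O(\phi)=\kappa_j\qquad(\phi\in I_j),
\]
and affine interpolation on the remaining intervals. Both maps are continuous, vanish at $0$ and have breakpoints only at multiples of $\frac1{2q}$. Hence $G(\phi)=\sum_{l=0}^{2q-1}G_l[\phi-\frac l{2q}]_+$ and $O(\phi)=\sum_{l=0}^{2q-1}O_l[\phi-\frac l{2q}]_+$ on $[0,1]$, with coefficients depending only on $Q$.

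The network has neurons $a,p_1,p_2,p_3,g_0,\dots,g_{2q-1}$, output $\sum_lO_lg_{l,t}$, and recursion
\[
a_t=[wa_{t-1}]_+,\qquad p_{l,t}=[a_{t-1}-l]_+,\qquad g_{l,t}=\big[\phi_t-\tfrac l{2q}\big]_+,
\]
where we abbreviate
\[
\pi_t:=p_{1,t}-2p_{2,t}+p_{3,t},\qquad \phi_t:=\pi_{t-1}+\textstyle\sum_lG_lg_{l,t-1}.
\]
All weights and biases other than $w$ depend only on $Q$. Note that $\pi_t=a_{t-1}-1$ if $a_{t-1}\in[1,2]$, and $\pi_t=0$ if $a_{t-1}\notin(1,3)$.

Fix a sequence and write $v_t=\kappa_{j_t}$ for $t>K$. Set $\psi_{T+1}:=0$ and $\psi_t:=(2j_t-1+\psi_{t+1})/(2q)$ for $t=T,\dots,K+1$. Then $\psi_t\in I_{j_t}$, $G(\psi_t)=\psi_{t+1}$ and $O(\psi_t)=v_t$. Obey every equation of the network except the one for $a_1$, and put $a_1:=(1+\psi_{K+1})w^{2-K}$ in place of $0$. This violation is at most $2w^{2-K}$.

Now $a_{K-1}=1+\psi_{K+1}\in[1,2]$, while $a_t\le2/3$ for $t<K-1$ and $a_t\ge3$ for $t>K-1$. So $\pi_K=\psi_{K+1}$ and $\pi_t=0$ for all other $t$. By induction, $\phi_t=0$ for $t\le K$ and $\phi_t=\psi_t$ for $t>K$. The output at time $t$ is $O(\phi_t)=v_t$.
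\end{proof}

From now on, fix a set $Q$ of $q$ points with
\[
D:=\E\,\mathbf d(\eta,Q)^2<\sigma^2,\qquad\text{and put}\quad C:=C_Q+\|\theta^\circ\|^2 .
\]
One may take $q=2$ and $Q=\{\mathbf 0,\kappa\}$, with $\kappa\ne\mathbf 0$ in the support of $\eta$. By dominated convergence, $D$ can also be made arbitrarily small by enlarging $Q$.

\begin{theorem}\label{th:value}
Let Assumption \ref{as} hold and $m\ge m_0+2q+4$. Almost surely, for all large $T$, we have $f^*\ge\sigma^2-\xi$, and the following statements hold for all $\beta=\e^{\alpha T}$ with $\alpha\ge0$.
\begin{itemize}
\item[(a)] If $z$ is a global minimizer of \eqref{P} and $w:=\max\{3,\|W\|\}$, then $w\le R$ and
\[
\Theta_\beta^*\ge\sigma^2\min\Big\{1,\frac{\alpha}{\ln w}\Big\}+\lambda w^2-9\lambda-\xi-o(1).
\]
\item[(b)] For every $w\ge3$,
\[
\Theta_\beta^*\le D+(\sigma^2-D)\min\Big\{1,\frac{\alpha}{\ln w}\Big\}+\lambda w^2+C\lambda+o(1).
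\]
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{eq:teacher}, a minimizer of $f$ has norm at most $R$. Lemma \ref{lem:noise} with $k=T$ gives $f^*\ge\sigma^2-\xi$.

(a). By \eqref{eq:teacher}, $F(z)\le\lambda R^2$, $w\le R$ and $P(z)\le\lambda R^2/\beta$. Let
\[
k:=\min\Big\{T,\Big\lfloor\big[\ln\beta-\ln\big((1+R)\lambda R^2T\big)\big]_+\big/\ln w\Big\rfloor\Big\}.
\]
Lemma \ref{lem:stab}(a) with $z'=z(\theta)$ gives $\|v-v(\theta)\|_{[k]}\le1$; for $k=0$ this is trivial. As $\ln w>1$, we have $k/T\ge\min\{1,\alpha/\ln w\}-o(1)$. It remains to apply Lemma \ref{lem:noise} and $\|\theta\|^2\ge w^2-9$.

(b). Let $K:=\lceil(\ln\beta+\sqrt T)/\ln w\rceil+2$, so that $K/T\le\alpha/\ln w+o(1)$. If $K\ge T$, the minimum in (b) is $1-o(1)$, and (b) follows from \eqref{eq:teacher}. Otherwise, place the teacher and $\theta_w$ side by side and add their outputs. This network has squared norm $w^2+C$. Let the teacher follow its forward pass. By Lemma \ref{lem:code}, let $\theta_w$ output zero for $t\le K$ and a point of $Q$ nearest to $\eta_t^i$ for $t>K$. The penalty term is at most $2N\beta w^{2-K}\le2N\e^{-\sqrt T}$. By the strong law, the loss is
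\[
\frac1M\sum_i\Big(\sum_{t\le K}\|\eta_t^i\|^2+\sum_{t>K}\mathbf d(\eta_t^i,Q)^2\Big)=D+(\sigma^2-D)\frac KT+o(1).\qedhere
\]
\end{proof}

Up to an additive error $D+\xi+(C+9)\lambda+o(1)$, the optimal value is therefore
\[
\min_{w\ge3}\Big\{\sigma^2\min\Big\{1,\frac{\ln\beta}{T\ln w}\Big\}+\lambda w^2\Big\}.
\]
In words, a network that pays $\lambda w^2$ for the gain $w$ is held to its own dynamics for only $\ln\beta/\ln w$ steps. If $\beta$ is subexponential in $T$, then $\Theta_\beta^*\le D+(C+9)\lambda+o(1)$, while $f^*\ge\sigma^2-\xi$.

\begin{remark}
A small violation does not certify a solution. Fix $\alpha>0$, let $\lambda\le3^{-4}$ and take $w=\lambda^{-1/4}$ in (b). Every global minimizer then has $P(z)=\mathcal O(\e^{-\alpha T})$ and
\[
\|v-y\|^2/M\le D+4\sigma^2\alpha/\ln(1/\lambda)+\sqrt\lambda+C\lambda+o(1).
\]
Yet its network has training error $\|v(\theta)-y\|^2/M\ge\sigma^2-\xi$ by Lemma \ref{lem:noise}.
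\end{remark}

\subsection{Sharp threshold}

Exactness fails when the noise that can be absorbed is worth more than the amplifier. Optimizing this trade-off gives the lower bound below. For the upper bound, we combine the value estimate with Lemma \ref{lem:stab}(b).

\begin{theorem}\label{th:sharp}
Let Assumption \ref{as} hold and $\epsilon\in(0,1)$. There exist $\lambda_0,C_0>0$, depending only on $\epsilon$, $Q$, $\nu$, $\|\theta^\circ\|$ and the law of $\eta$, with the following property. If
\[
\lambda\le\lambda_0,\qquad m\ge m_0+2q+4,\qquad N\ge C_0\,n\ln^2(1/\lambda),
\]
then almost surely, for all large $T$,
\begin{equation}\label{eq:main}
\left(\frac{(1-\epsilon)(\sigma^2-D)}{\e\,\lambda\ln(1/\lambda)}\right)^{T/2}\le\ \bG\ \le\left(\frac{(1+\epsilon)\,\sigma^2}{\e\,\lambda\ln(1/\lambda)}\right)^{T/2}.
\end{equation}
\end{theorem}
\begin{proof}
Put $L:=\ln(1/\lambda)$ and $\zeta:=\xi+(C+10)\lambda$. For small $\lambda_0$ we have $\ln R\le L$, and then
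\[
\zeta L\le5\nu^2/C_0+(C+10)\lambda L .
\]
So $\zeta L$ is as small as we wish when $\lambda_0$ is small and $C_0$ is large, uniformly in $m$ and $N$.

For the lower bound, let $S:=\sigma^2-D$ and choose
\[
w^2:=\frac S{\lambda L},\qquad\alpha:=\Big(1-\frac1L-\frac\zeta S\Big)\ln w .
\]
For suitable $\lambda_0,C_0$ we have $w\ge3$ and $\alpha>0$. With $\beta=\e^{\alpha T}$, Theorem \ref{th:value} gives, for large $T$,
\[
\Theta_\beta^*\le D+S-\frac SL-\zeta+\frac SL+C\lambda+o(1)=\sigma^2-\xi-10\lambda+o(1)<f^* .
\]
Hence
\[
\bG^{2/T}\ge\e^{2\alpha}=\frac S{\lambda L}\exp\Big(-\Big(1+\frac{\zeta L}S\Big)\frac{\ln (w^2)}L\Big).
\]
Since $\ln(w^2)/L\to1$ as $\lambda\to0$, the exponential factor is at least $(1-\epsilon)/\e$ for suitable $\lambda_0,C_0$.

For the upper bound, suppose that $1\le\beta=\e^{\alpha T}<\bG$. Let $z$ be a global minimizer of \eqref{P} and $w:=\max\{3,\|W\|\}$. The point $z$ is infeasible and d-stationary, so Lemma \ref{lem:stab}(b) and \eqref{eq:teacher} give $\alpha\le\ln w+o(1)$. Thus $\min\{1,\alpha/\ln w\}\ge\alpha/\ln w-o(1)$. Comparing Theorem \ref{th:value}(a) with \eqref{eq:teacher}, we obtain for large $T$
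\[
\sigma^2\frac\alpha{\ln w}+\lambda w^2\le\sigma^2+\zeta .
\]
Write $B:=\sigma^2/(\lambda L)$ and $w^2=\omega B$, so that $\lambda w^2/\sigma^2=\omega/L$. As $\ln w\le\ln R\le L$,
\begin{equation}\label{eq:alpha}
2\alpha\le\Big(1-\frac\omega L\Big)\ln(w^2)+\frac{2\zeta L}{\sigma^2}
=\ln B+\Big(\ln\omega-\omega\frac{\ln(w^2)}L\Big)+\frac{2\zeta L}{\sigma^2}.
\end{equation}
Let $\mu:=\min\{1,(\ln B-1)/L\}$, which tends to $1$ as $\lambda\to0$. If $\omega\le1/\e$, the last bracket in \eqref{eq:alpha} is at most $-1\le-1-\ln\mu$. If $\omega>1/\e$, then $\ln(w^2)/L\ge\mu$, and the bracket is at most $\ln\omega-\mu\omega\le-1-\ln\mu$. In both cases, for suitable $\lambda_0,C_0$,
\[
\beta^{2/T}\le\frac{B}{\e\mu}\exp(2\zeta L/\sigma^2)\le(1+\epsilon)\frac B\e .
\]
The right side exceeds $1$ for small $\lambda_0$, so it also bounds $\bG^{2/T}$.
\end{proof}

With $q=2$, eight additional neurons already give $\bG^{2/T}\asymp1/(\lambda\ln(1/\lambda))$. Choosing $Q$ with $D\le\epsilon\sigma^2$ and halving $\epsilon$ gives the formula in the abstract.

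\begin{remark}
The lower bound uses only violations of $\hat c_1^i$. If the residuals carry different parameters, as in \cite{JWC25,JWC26}, it therefore applies to the parameter of $\hat c_1^i$, however large the others are.
\end{remark}

\begin{remark}
Some condition on $N$ is needed for $f^*$ to be close to $\sigma^2$. If $N=1$, take $w=3$ and $K=2$ in Lemma \ref{lem:code} and replace the violation by the bias $1+\psi_3$ on the neuron $a$. The outputs are unchanged and the point is feasible, so $f^*\le D+(C+13)\lambda+o(1)$. The experiments in \cite{JWC26} have $N<n$ and use a local method, so Theorem \ref{th:sharp} makes no prediction about them.
\end{remark}

\section{Wide networks}\label{sec:wide}

Unless stated otherwise, the labels are now arbitrary. Lemma \ref{lem:stab} removes a violation by letting it propagate through time. We instead hand it to new neurons that recognize the sample at which it occurs.

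\begin{definition}[separated inputs]
The inputs are $(p,\chi)$-separated if for each sample $s$ there are scalars $a_{s,l}$ and unit vectors $(\omega_{s,l},b_{s,l})\in\R^{N_x}\times\R$, $l\in[p]$, such that $\sum_l|a_{s,l}|\le\chi$ and $\sum_la_{s,l}[\omega_{s,l}^\top x_{s'}+b_{s,l}]_+$ equals $1$ for $s'=s$ and $0$ for every other sample $s'$.
\end{definition}

Unit inputs with pairwise inner products at most $\frac12$ are $(1,\sqrt5)$-separated, as $2[x_s^\top x-\frac12]_+$ shows. More generally, suppose that $\|x_s\|\le X$ and that the projections of the inputs on a unit vector $\omega$ differ pairwise by at least $\Delta\in(0,1]$. With $r=\omega^\top(x-x_s)$, the function
\begin{equation}\label{eq:hat}
\Delta^{-1}\big([r+\Delta]_+-2[r]_++[r-\Delta]_+\big)
\end{equation}
shows that the inputs are $(3,4(X+2)/\Delta)$-separated. This covers any pairwise distinct inputs.

\subsection{Global exactness}\label{sec:exact}

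\begin{lemma}\label{lem:repair}
Let the inputs be $(p,\chi)$-separated. Given a point $z$ of width $m$, a set $\mathcal S$ of samples and $\tau\in(0,1]$, put $E:=\tau\sum_{s\in\mathcal S}P_s(z)$. There is a point $z^+$ of width $m+p|\mathcal S|$ with
\[
v^+=v,\qquad P(z^+)=P(z)-E,\qquad\|\theta^+\|^2\le\|\theta\|^2+2\chi\max\{1,\|\theta\|\}E .
\]
As $\tau\downarrow0$, $z^+$ converges to $z$ with $p|\mathcal S|$ idle neurons added.
\end{lemma}
\begin{proof}
Let $\tau_s:=\tau$ for $s\in\mathcal S$ and $\tau_s:=0$ otherwise. Keep $v$ and all old weights. For the old neurons set
\[
u_s^+:=u_s-\tau_s\bar c_s,\qquad h_s^+:=[u_s^+]_++(1-\tau_s)\hat c_s,\qquad r_s:=h_s-h_s^+ .
\]
Then $\|r_s\|\le\tau_s(\|\bar c_s\|+\|\hat c_s\|)$. Hence $g_s:=(Wr_s,\,Ar_s+\tau_s\tilde c_s)\in\R^m\times\R^{N_y}$ satisfies $\|g_s\|\le\max\{1,\|\theta\|\}\tau_sP_s(z)$.

For each $s\in\mathcal S$ and $l\in[p]$, add a neuron without recurrent input. Its input weights and bias, and its outgoing weights to the old neurons and to the output, are respectively
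\[
\big(|a_{s,l}|\,\|g_s\|\big)^{1/2}(\omega_{s,l},b_{s,l})\qquad\text{and}\qquad\operatorname{sign}(a_{s,l})\big(|a_{s,l}|/\|g_s\|\big)^{1/2}g_s .
\]
Both are taken to be zero if $g_s=\mathbf 0$. Let the new neurons satisfy their equations exactly. They add at most $2\chi\sum_s\|g_s\|$ to the squared norm, and all their variables are $\mathcal O(\sqrt\tau)$.

By separation, the total signal that the new neurons emit at a sample $s=(i,t)$ is $g_s$. They therefore contribute $Wr_s$ to the old neurons at $(i,t+1)$ and $Ar_s+\tau_s\tilde c_s$ to the output at $s$. Since $h_s^++r_s=h_s$, substitution in \eqref{eq:res} shows that the old residuals at each sample $s$ become $(1-\tau_s)(\bar c_s,\hat c_s,\tilde c_s)$.
\end{proof}

The added neurons can be removed again. The following lemma is a recurrent version of the sparsity bound in \cite{JGHG}.

\begin{lemma}\label{lem:prune}
For every network $\theta$ there is a network $\tilde\theta$ of width at most $M(M+1)/2$ with $v(\tilde\theta)=v(\theta)$ and $\|\tilde\theta\|\le\|\theta\|$.
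\end{lemma}
\begin{proof}
Let $H$ be the matrix whose $M$ columns are the hidden states of $z(\theta)$, and let $H_j$ be its $j$th row. Let $\varrho_j$ be the squared norm of the $j$th row of $(W,V,b)$. The linear program
\[
\min_{\alpha\ge\mathbf 0}\ \sum_j\alpha_j\varrho_j\quad\text{s.t.}\quad\sum_j\alpha_jH_j^\top H_j=H^\top H
\]
is bounded below, is feasible at $\alpha=\mathbf 1$, and has $M(M+1)/2$ equations by symmetry. Take a basic optimal solution $\alpha$, which has at most that many nonzero entries, and put $\Lambda:=\operatorname{diag}(\sqrt{\alpha_j})$. The columns of $\Lambda H$ and of $H$ have the same Gram matrix, so $U\Lambda H=H$ for some orthogonal $U$.

Let $\tilde\theta:=(AU,\Lambda WU,\Lambda V,\Lambda b,c)$. By induction on $t$ and positive homogeneity, its hidden states are $\Lambda h_t^i$. Its outputs are thus $v(\theta)$, and
\[
\|\tilde\theta\|^2=\|A\|_{\rm F}^2+\|c\|^2+\textstyle\sum_j\alpha_j\varrho_j\le\|\theta\|^2 .
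\]
Neurons with $\alpha_j=0$ are never active and can be deleted.
\end{proof}

\begin{theorem}\label{th:wide}
Let the inputs be $(p,\chi)$-separated, let $\bar\gamma\ge f^*$ (for instance $\bar\gamma=\gamma$), and put
\begin{equation}\label{eq:b0}
\beta_0:=2\chi\max\big\{\lambda,\sqrt{\lambda\bar\gamma}\big\}.
\end{equation}
\begin{itemize}
\item[(a)] If $m\ge M(M+1)/2$, then for every $z$ with $F(z)\le\bar\gamma$ there is a feasible point $\mathcal R(z)$ of width $m$, with the same $v$, such that $F(\mathcal R(z))\le\Theta_{\beta_0}(z)$. In particular, $\bG\le\beta_0$.
\item[(b)] For any $m$ and any $\beta>\beta_0$, every local minimizer $z$ of \eqref{P} with $F(z)\le\bar\gamma$ and at least $p$ idle neurons is feasible.
\end{itemize}
\end{theorem}
\begin{proof}
If $F(z)\le\bar\gamma$, then $2\lambda\chi\max\{1,\|\theta\|\}\le\beta_0$. So the point of Lemma \ref{lem:repair} satisfies $F(z^+)\le F(z)+\beta_0E$.

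(a). Apply Lemma \ref{lem:repair} to all samples with $\tau=1$. The result is feasible and $F(z^+)\le\Theta_{\beta_0}(z)$. Apply Lemma \ref{lem:prune} and add idle neurons to obtain $\mathcal R(z)$. A global minimizer $z$ of $\Theta_{\beta_0}$ has $F(z)\le f^*\le\bar\gamma$, and hence $f^*\le F(\mathcal R(z))\le\Theta^*_{\beta_0}$.

(b). Suppose that $P_s(z)>0$. Apply Lemma \ref{lem:repair} with $\mathcal S=\{s\}$, using the $p$ idle neurons as the new ones. Then $\Theta_\beta(z^+)\le\Theta_\beta(z)-\tau(\beta-\beta_0)P_s(z)$ and $z^+\to z$ as $\tau\downarrow0$. This contradicts local minimality.
\end{proof}

The descent in (b) gains $\tau$ by moving a distance of order $\sqrt\tau$, so first-order conditions cannot detect it. This separates the two thresholds.

\begin{corollary}\label{cor:sep}
For any data, $\bD$ is nondecreasing in $m$. Moreover, let the hypotheses of Theorem \ref{th:sharp} hold for $q=2$ and width $m_0+8$, with inputs drawn uniformly from $[-1,1]^{N_x}$, independently of each other and of the noise. Then almost surely, for all large $T$ and all $m\ge M(M+1)/2$,
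\[
\bG=\mathcal O(M^4),\qquad\text{whereas}\qquad\bD\ge\left(\frac{(1-\epsilon)(\sigma^2-D)}{\e\,\lambda\ln(1/\lambda)}\right)^{T/2}.
\]
\end{corollary}
\begin{proof}
Let $z$ be d-stationary and let $\hat z$ be $z$ with an idle neuron added. For a direction $\hat d$, let $d$ consist of its old components. The old residuals at $\hat z+\tau\hat d$ differ from those at $z+\tau d$ only by products of a new weight and a new hidden state, which are $\mathcal O(\tau^2)$. All other new terms are nonnegative. Thus $\Theta_\beta'(\hat z;\hat d)\ge\Theta_\beta'(z;d)\ge0$, which proves monotonicity. Conditioning on the inputs, the bound on $\bD$ follows from \eqref{eq:main} and $\bG\le\bD$ at width $m_0+8$.

The first coordinates of some two inputs are closer than $M^{-4}$ with probability at most $M^{-2}$, which is summable in $T$. So \eqref{eq:hat} gives $\chi=\mathcal O(M^4)$ almost surely. Now apply Theorem \ref{th:wide}(a) with $\bar\gamma=f(\theta^\circ)$, which is bounded by \eqref{eq:teacher}.
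\end{proof}

\subsection{Complexity bounds}\label{sec:alg}

The iteration bound for SRPA in \cite[Subsection 3.2]{JWC26} involves the Lipschitz modulus of the Jacobian of $\beta(\bar c,\tilde c)$. By Corollary \ref{cor:sep}, a parameter that makes all d-stationary points in the level set feasible thus makes that bound exponential in $T$, even for wide networks. We avoid this by working at $\beta_0$ and restoring feasibility with $\mathcal R$. Computing $\mathcal R$ takes one linear program and linear algebra of polynomial size.

\begin{algorithm}[htbp]
\caption{SRPA with restoration}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A feasible $z^1$ and $\delta>0$. Set $\bar\gamma:=F(z^1)$, $\beta_0$ by \eqref{eq:b0}, and $\rho:=2+2\lambda+\beta_0\sqrt{(m+N_y)M}$.
\FOR{$k=1,2,\dots$}
\STATE Choose a closed set $\mathcal F_k\supseteq\mathbb B(\mathbf 0;\delta)$, for instance the union of $\delta$-active polyhedra used in \cite{JWC26}.
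\STATE Compute a minimizer $d^k$ over $\mathcal F_k$ of
\begin{align*}
\Phi_k(d):={}&F(z^k)+\nabla F(z^k)^\top d+\tfrac\rho2\|d\|^2\\
&+\beta_0\big(\|\nabla\bar c(z^k)^\top d\|_1+\|\hat c(z^k+d)\|_1+\|\nabla\tilde c(z^k)^\top d\|_1\big).
\end{align*}
\STATE Set $z^{k+1}:=\mathcal R(z^k+d^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The passage from a small model decrease to a nearby almost stationary point in the next proof follows \cite{DP,JWC26}.

\begin{theorem}\label{th:alg}
Let the inputs be $(p,\chi)$-separated and $m\ge M(M+1)/2$. The iterates of Algorithm \ref{alg} are feasible and $F(z^k)$ is nonincreasing. For every $\epsilon>0$ there is an index
\[
k\le\bar k:=\Big\lfloor\bar\gamma\max\Big\{\frac{16\rho}{\epsilon^2},\frac1{\rho\delta^2}\Big\}\Big\rfloor+1
\]
such that $z^k$ is an $\epsilon$-approximate d-stationary point of \eqref{P} for every $\beta\ge\beta_0$.
\end{theorem}
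\begin{proof}
Suppose that $z^k$ is feasible with $F(z^k)\le\bar\gamma$. The linearization error of $F$ lies in $[0,(1+\lambda)\|d\|^2]$. The linearization errors of $\bar c$ and $\tilde c$ are $-d_Wd_{h_{t-1}^i}$ and $-d_Ad_{h_t^i}$. Together they have $(m+N_y)M$ entries and Euclidean norm at most $\|d_\theta\|\|d_h\|\le\frac12\|d\|^2$. By the choice of $\rho$,
\begin{equation}\label{eq:model}
\Theta_{\beta_0}(z^k+d)\le\Phi_k(d)\le\Theta_{\beta_0}(z^k+d)+\rho\|d\|^2\quad\text{for all }d .
\end{equation}
Since $\Phi_k(d^k)\le\Phi_k(\mathbf 0)=F(z^k)$, we have $F(z^k+d^k)\le\bar\gamma$. By Theorem \ref{th:wide}(a), $z^{k+1}$ is well defined and feasible, and
\[
0\le\Delta_k:=F(z^k)-\Phi_k(d^k)\le F(z^k)-F(z^{k+1}).
\]
By induction this holds for all $k$, so $\sum_k\Delta_k\le\bar\gamma$. Put $r_0:=\min\{\epsilon/(4\rho),\delta\}$. As $\bar k>\bar\gamma/(\rho r_0^2)$, some $k\le\bar k$ has $\Delta_k<\rho r_0^2$.

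Fix this $k$ and any $\beta\ge\beta_0$. Let $z'$ minimize $\Theta_\beta+2\rho\|\cdot-z^k\|^2$ over $\mathbb B(z^k;\delta)$, and let $r:=\|z'-z^k\|$. Feasibility gives $\Theta_\beta(z^k)=F(z^k)$. Using $\Theta_\beta\ge\Theta_{\beta_0}$ and \eqref{eq:model},
\[
F(z^k)\ge\Theta_\beta(z')+2\rho r^2\ge\Phi_k(z'-z^k)+\rho r^2\ge F(z^k)-\Delta_k+\rho r^2 .
\]
Hence $r<r_0$. So $z'$ lies in the interior of the ball, $r<\epsilon$, and $\Theta_\beta'(z';d)\ge-4\rho r>-\epsilon$ for every unit vector $d$.
\end{proof}

The bound is polynomial in $M,m,N_y,\chi,\lambda,\bar\gamma,1/\epsilon$ and $1/\delta$, and it covers the exponentially large parameters prescribed in \cite{JWC25,JWC26}. The approximate second-order condition of \cite[Definition 1.4]{JWC26} restricts only directions with $\Theta'_\beta(z';d)=-\epsilon$, so it holds here vacuously. As in \cite{JWC26}, we count iterations; one subproblem may split into exponentially many convex programs.

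\section{Conclusion}

On noisy teacher data with many sequences per parameter, the $\ell_1$-penalty for RNN training becomes exact only at a parameter exponential in $T$. The base is asymptotic to $(\sigma^2/(\e\lambda\ln(1/\lambda)))^{1/2}$ for small weight decay and enough spare neurons. For very wide networks with separated inputs, weight decay prices a violation linearly. A small parameter is then globally exact and leads to a feasible method with a polynomial iteration bound. These results cover widths up to order $\sqrt N/\ln(1/\lambda)$ and widths from $NT(NT+1)/2$ on. The behavior of $\bG$ in between, which includes a single long sequence at fixed width, remains open.

\end{document}
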